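\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf When Can a Controlled Random Walk\\[1mm] Ignore the Transport Prices?}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Abstract.} B\"auerle, G\"oll and Ja\'skiewicz steer a random walk on a path towards a target distribution when the price of a step is non-decreasing in time. They observe that one policy is optimal for all such prices. We determine how far this extends to finite connected graphs, for any horizon $N\ge3$. Such a policy exists for all initial and target distributions if and only if the graph arises from a path by replacing each vertex with a cograph. These are also exactly the graphs on which any two distributions have a coupling that is optimal for all non-decreasing convex functions of the distance. On every other graph, ignoring the prices loses a factor of at least $4/3$ in the worst case. We then let the uninformed walk cross $s$ edges per period and prove a lower bound on its worst-case loss. On every graph the bound is attained up to absolute constant factors in loss and speed. On the grid with side length $L$ and fixed dimension $k\ge2$, the loss is of order $1+(L/s)^k$.

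\section{Introduction}

In a Markov Decision Process (MDP) with a distributional objective, a policy is judged by a functional of the law which it produces. \citet{BGJ} solve such problems by dynamic programming on a space of distributions, and \citet{BV} develop a policy gradient method for them. The main new application in \citet[Sec.~5.3]{BGJ} is a transport problem. A nearest-neighbor walk on $\{1,\dots,K\}$ pays $c_n$ for a step at time $n$, and at time $N$ it pays the Wasserstein distance between its law and a target. The prices $c_n\in(0,1]$ are non-decreasing. The authors point out that the optimal policy can be found without knowing the prices, and their algorithm does not use them.

Behind this lies a classical fact: on the line, the monotone coupling is optimal for every convex function of the displacement, see \citet{CSS}. In combinatorial optimization this is explained by the Monge property of the cost matrix (\citealp{Hoffman}). Ultrametric spaces behave similarly, since there it is optimal to match as much mass as possible inside each ball, cf.\ \citet{Kloeckner}. We are not aware of an earlier description of all graphs on which one coupling serves all convex costs.

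Solutions which serve many objectives at once have also been studied in network optimization. Closest in spirit are earliest arrival flows, which deliver as much as possible by every point in time. \citet{SS} characterize the networks with zero transit times in which such flows always exist, and \citet{GKSS} approximate them in general networks by relaxing time or value. In those problems the conflict comes from edge capacities, which our model does not have. Simultaneous approximation of all norms or all convex costs is treated in \citet{AERW} and \citet{GM}. Compensating for missing information by extra speed is an idea from scheduling, see \citet{KP}.

In this paper we replace the path by an arbitrary finite connected graph $\Gamma$ with $K$ vertices and fix a horizon $N\ge3$. We compare a walk which never sees the prices, but may cross $s$ edges per period, with the optimal informed walk of speed one. The worst-case ratio of their costs is denoted by $\rho_s(\Gamma)$. The observation of \citet{BGJ} says that $\rho_1=1$ on paths.

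Our {\em contributions} are the following. (i) We classify the graphs with $\rho_1=1$, both by their structure and by forbidden induced subgraphs, and show that $\rho_1\ge4/3$ on all others (Theorem \ref{theo:exact}). The class goes beyond what the Monge property explains. (ii) We introduce a detour number $\kappa_s(\Gamma)$ and prove $\rho_s\ge\kappa_s/3$ and $\rho_{162s}\le32000\,\kappa_s$ for every graph (Theorem \ref{theo:loss}). (iii) We deduce that the largest value of $\rho_s$ on $K$ vertices has order $1+K/s$, and we find the order of $\rho_s$ on grids. In particular, passing from the path to the square grid raises $\rho_1$ from $1$ to order $K$.

Here is the {\em outline}. Sec.~\ref{sec:model} defines the model, reduces it to a question about couplings and gives the instance used in all lower bounds. Sec.~\ref{sec:exact} contains the classification and Sec.~\ref{sec:loss} the bounds for general graphs. Trees, cycles and grids are treated in Sec.~\ref{sec:special}.

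\section{The model}\label{sec:model}

Let $\Gamma$ be a finite connected graph with vertex set $E$, where $K=|E|\ge2$. We write $x\sim y$ for adjacency, $d$ for the graph distance and $W_1$ for the associated Wasserstein distance on the set $P(E)$ of distributions. A \emph{walk} is a sequence of vertices in which consecutive terms are equal or adjacent. A \emph{geodesic} is a shortest path. An \emph{$r$-chain} is a sequence of vertices whose consecutive distances are at most $r$, and its \emph{length} is the sum of these distances.

Throughout, the horizon $N\ge3$ is fixed. Given a speed $s\in\N$ and $\nu,G\in P(E)$, the MDP has the following data:
\begin{itemize}
\item[(i)] $E$ is the state space and $\nu$ is the law of $X_0$,
\item[(ii)] the actions in state $x$ are the vertices $a$ with $d(x,a)\le s$, and action $a$ leads to state $a$,
\item[(iii)] the cost at time $n$ is $c_nd(x,a)$, where the \emph{prices} satisfy $0<c_0\le\dots\le c_{N-1}\le1$,
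\item[(iv)] the terminal cost is $W_1(F_N^\sigma,G)$, where $F_N^\sigma$ is the law of $X_N$ under the policy $\sigma$.
\end{itemize}
Let $\Pi_N^s$ be the set of all randomized history-dependent policies, and put
$$C(\sigma,c):=\sum_{n=0}^{N-1}c_n\,\EE^\sigma_\nu\, d(X_n,X_{n+1})+W_1(F_N^\sigma,G),\qquad V(c):=\inf_{\sigma\in\Pi^1_N}C(\sigma,c).$$
For a path and $s=1$ this is the problem of \citet{BGJ}. Their up and down probabilities are our randomized decisions.

We call $\lambda\ge0$ \emph{achievable at speed $s$} if for all $\nu,G\in P(E)$ there is $\sigma\in\Pi_N^s$ with
\begin{equation}\label{eq:ach}
C(\sigma,c)\le\lambda V(c)\quad\text{for all prices }c.
\end{equation}
The policy may depend on $\Gamma,N,\nu$ and $G$, but it neither knows nor observes $c$. The \emph{loss} $\rho_s=\rho_s(\Gamma)$ is the infimum of the achievable numbers. It is non-increasing in $s$.

For an integer $t\ge0$ let
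$$V_t:=\min_\gamma\int(d-t)_+\,d\gamma,$$
where $\gamma$ runs over the couplings of $\nu$ and $G$. The next statement is an elementary case of the reduction of control problems on distributions to optimal transport, see \citet{TLD}.

\begin{proposition}\label{prop:static}
Given $\nu$, $G$ and $\lambda$, a policy $\sigma\in\Pi^s_N$ with \eqref{eq:ach} exists if and only if some coupling $\gamma$ of $\nu$ and $G$ satisfies
\begin{equation}\label{eq:static}
\int(d-st)_+\,d\gamma\le\lambda V_t,\qquad t=0,1,\dots,N.
\end{equation}
In this case $\sigma$ can be chosen Markov.
\end{proposition}

\begin{proof}
Put $c_{-1}=0$, $c_N=1$ and $w_t=c_t-c_{t-1}$. The prices correspond to the probability vectors $(w_0,\dots,w_N)$ with $w_0>0$. We have $C(\sigma,c)=\sum_tw_tC_t(\sigma)$, where
$$C_t(\sigma):=\sum_{n=t}^{N-1}\EE^\sigma_\nu\, d(X_n,X_{n+1})+W_1(F_N^\sigma,G).$$
Given $\sigma$, let $Y$ have law $G$ and be optimally coupled with $X_N$, and let $\gamma$ be the law of $(X_0,Y)$. Since $d(X_0,X_t)\le st$, we get $C_t(\sigma)\ge\EE\, d(X_t,Y)\ge\int(d-st)_+d\gamma$.

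Conversely, given $\gamma$, draw $(X_0,Y)$ from $\gamma$ and move from $X_0$ towards $Y$ along a geodesic at full speed. The conditional laws of $X_{n+1}$ given $X_n$ form a Markov policy $\sigma$ under which all pairs $(X_n,X_{n+1})$ keep their laws. Hence $C_t(\sigma)\le\int(d-st)_+d\gamma$ for all $t$.

For $s=1$ this shows $V(c)=\min_\gamma\sum_tw_t\int(d-t)_+d\gamma\ge\sum_tw_tV_t$. So \eqref{eq:static} implies \eqref{eq:ach}. For the reverse implication, let $w$ tend to the $t$-th unit vector in \eqref{eq:ach}. This gives $C_t(\sigma)\le\lambda V_t$.
\end{proof}

The case $t=0$ shows that $\rho_s\ge1$. Since the set of couplings is compact, $\rho_s$ is itself achievable whenever it is finite.

\begin{remark}\label{rem:match}
Suppose that all masses of $\nu$ and $G$ are multiples of $1/M$. We then represent $\nu$ by \emph{sources} $x_1,\dots,x_M$ and $G$ by \emph{sinks} $y_1,\dots,y_M$, several of which may sit at the same vertex. A \emph{matching} is a permutation $\mu$ of $\{1,\dots,M\}$, and its \emph{pair} $(i,\mu(i))$ has \emph{length} $d(x_i,y_{\mu(i)})$. By Birkhoff's theorem every transport cost is minimized by a matching. The optimal transport costs are continuous in $(\nu,G)$, and $P(E\times E)$ is compact. Hence it suffices to construct the couplings in Theorems \ref{theo:exact} and \ref{theo:loss} for rational masses.
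\end{remark}

Our lower bounds come from one instance, in which a unit of mass can either be carried directly or be handed along a row of other units.

\begin{proposition}\label{prop:relay}
Let $1\le t\le N$ and let $z_0,\dots,z_k$, $k\ge1$, be a $t$-chain of distinct vertices. If $\lambda$ is achievable at speed $s$, then $\{z_0,\dots,z_k\}$ contains an $st$-chain from $z_0$ to $z_k$ of length at most $\lambda\, d(z_0,z_k)$. In particular, if $d(z_i,z_j)>t$ whenever $|i-j|\ge2$, then
\begin{equation}\label{eq:relay}
\rho_1\ge\frac{d(z_0,z_1)+\dots+d(z_{k-1},z_k)}{d(z_0,z_k)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu$ be uniform on $z_0,\dots,z_{k-1}$ and $G$ uniform on $z_1,\dots,z_k$. Then $V_t=0$ and $V_0\le d(z_0,z_k)/k$. A coupling $\gamma$ as in \eqref{eq:static} is therefore concentrated on $\{d\le st\}$. Let $h(z)$ be the least length of an $st$-chain from $z_0$ to $z$ inside $\{z_0,\dots,z_k\}$. Then $h(y)-h(x)\le d(x,y)$ on the support of $\gamma$, so
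$$\frac{h(z_k)}k=\int h\,dG-\int h\,d\nu\le\int d\,d\gamma\le\lambda\,\frac{d(z_0,z_k)}k.$$
Under the additional assumption, every $t$-chain from $z_0$ to $z_k$ inside this set uses all the steps $(z_{i-1},z_i)$.
\end{proof}

\section{Graphs on which the prices do not matter}\label{sec:exact}

A \emph{cograph} is a graph, not necessarily connected, which has no induced path on four vertices. We call $\Gamma$ a \emph{path of cographs} if $E$ has a partition into $m\ge2$ non-empty \emph{layers} $E_1,\dots,E_m$ such that each layer induces a cograph and, for $i\ne j$, vertices $x\in E_i$ and $y\in E_j$ are adjacent exactly when $|i-j|=1$. Then $d(x,y)=|i-j|$ for $i\neq j$, and distances inside a layer are at most $2$.

The following graphs will be called \emph{forbidden}:
\begin{itemize}
\item the \emph{holes}, i.e., the cycles with at least five vertices,
\item the \emph{house}, a $5$-cycle with one chord,
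\item the \emph{gem}, a path on four vertices together with a vertex adjacent to all four,
\item the \emph{domino}, i.e., the $2\times3$ grid,
\item the \emph{bull}, a triangle with a leaf attached at each of two corners,
\item the graph $\mathsf A$, a $4$-cycle with a leaf attached at each of two adjacent corners,
\item the graph $\mathsf E$, a path on five vertices with a leaf attached at the middle one.
\end{itemize}
We use two results from graph theory.
\begin{description}
\item[(G1)] If a cograph has at least two vertices, then it or its complement is disconnected (\citealp{Seinsche}).
\item[(G2)] A connected graph has no induced hole, house, gem or domino if and only if all its induced paths are geodesics (\citealp{BM}).
\end{description}

Let $\Phi$ be the set of non-decreasing convex functions $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. A pair of length $\ell$ has cost $\varphi(\ell)$. We write $\alpha=\varphi(1)$ and $\beta=\varphi(2)$, so that $0\le2\alpha\le\beta$. We first study a single layer.

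\begin{proposition}\label{prop:cograph}
Let finitely many sources and sinks, not necessarily equally many, lie in one layer of a path of cographs. Let $f(k)$ be the least cost of $k$ disjoint source--sink pairs. For each feasible $k$, one set of pairs attains $f(k)$ for all $\varphi\in\Phi$. The increments $f(k)-f(k-1)$ form a sequence
$$0,\dots,0,\ \alpha,\dots,\alpha,\ 2\alpha,\dots,2\alpha,\ \beta,\dots,\beta,$$
where the sizes of the four groups may be zero and do not depend on $\varphi$.
\end{proposition}

\begin{proof}
First allow only pairs of length at most $1$. Let $k^*$ be the largest number of disjoint such pairs, and for $k\le k^*$ let $g(k)$ be the least total length of $k$ of them. The function $g$ is integer-valued and non-decreasing. It is convex, being the value of a minimum cost flow problem as a function of the amount of flow. We claim that
\begin{equation}\label{eq:incr}
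g(k+1)\le g(k)+2,\qquad k<k^*.
\end{equation}

Take an optimal set of $k$ pairs. As $k<k^*$, it has an augmenting path $x_0,y_1,x_1,\dots,x_{p-1},y_p$. This means that the source $x_0$ and the sink $y_p$ are unmatched, $(x_i,y_i)$ is a chosen pair for $0<i<p$, and $d(x_{i-1},y_i)\le1$ for all $i$. Define
$$h(x_0)=0,\qquad h(y_i)=h(x_{i-1})+d(x_{i-1},y_i),\qquad h(x_i)=h(y_i)-d(x_i,y_i).$$
Then $g(k+1)\le g(k)+h(y_p)$. Choose the path so that $h(y_p)$ is minimal. If $i<j$ and $d(x_i,y_j)\le1$, we could go from $x_i$ directly to $y_j$. Hence minimality gives
\begin{equation}\label{eq:far}
i<j\ \text{ and }\ h(y_j)\ge h(x_i)+2\quad\Longrightarrow\quad d(x_i,y_j)=2.
\end{equation}
Assume $h(y_p)\ge3$. Let $b$ be the first index with $h(y_b)\ge3$, and let $a<b$ be the last index below $b$ with $h(x_a)\le0$. For $a<i<b$ we have $1\le h(x_i)\le h(y_i)\le2$. So either $h(x_i)=1$ and $h(y_i)=2$, or $x_i$ and $y_i$ sit at the same vertex and have the same value $1$ or $2$. By \eqref{eq:far}, $d(x_a,y_b)=2$, and each vertex of the set $S=\{x_a,y_{a+1},x_{a+1},\dots,y_b\}$ has distance $2$ from $x_a$ or from $y_b$. Thus the complement of the cograph induced by $S$ is connected. The cograph itself is connected too, since $S$ is the vertex set of a walk. This contradicts (G1) and proves \eqref{eq:incr}.

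Now allow all pairs and put $k'=\min\{k,k^*\}$. If exactly $j$ of $k$ disjoint pairs have length at most $1$, then by \eqref{eq:incr} and $2\alpha\le\beta$ their cost is at least
$$\alpha g(j)+\beta(k-j)\ \ge\ \alpha g(k')+\beta(k-k').$$
The right-hand side is attained by adding $k-k'$ arbitrary pairs to an optimal set for $g(k')$. So it equals $f(k)$, and both statements follow.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{theo:exact}
Let $\Gamma$ be a finite connected graph with at least two vertices and let $N\ge3$. The following are equivalent:
\begin{itemize}
\item[a)] For all $\nu,G$, one policy of speed $1$ is optimal for all prices, i.e., $\rho_1(\Gamma)=1$.
\item[b)] $\rho_1(\Gamma)<4/3$.
\item[c)] No induced subgraph of $\Gamma$ is forbidden.
\item[d)] $\Gamma$ is a path of cographs.
\item[e)] Any $\nu,G\in P(E)$ have a coupling which minimizes $\int\varphi(d)\,d\gamma$ for all $\varphi\in\Phi$ at once.
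\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:static} shows that e) implies a), and a) clearly implies b).

\medskip\noindent
\emph{b) $\Rightarrow$ c).} Each hole, the house, the gem and the domino contains an induced path with at least three edges whose ends have a common neighbor. If $\Gamma$ has one of these graphs as an induced subgraph, \eqref{eq:relay} with $t=1$ gives $\rho_1\ge3/2$. Otherwise, by (G2), distances in connected induced subgraphs agree with those in $\Gamma$. We then apply \eqref{eq:relay} as follows.
\begin{center}
\begin{tabular}{l|l|c|c}
subgraph & $z_0,\dots,z_k$ & $t$ & bound on $\rho_1$\\ \hline
bull & leaf, corner of degree $2$, other leaf & $2$ & $(2+2)/3$\\
$\mathsf A$ & leaf, the two corners of degree $2$, other leaf & $2$ & $(2+1+2)/3$\\
$\mathsf E$ & end of the path, attached leaf, other end & $3$ & $(3+3)/4$
\end{tabular}
\end{center}
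For $\mathsf A$, the corner nearer to $z_0$ comes first. In each row, non-consecutive vertices have distance $t+1$, and the bound is at least $4/3$.

\medskip\noindent
\emph{c) $\Rightarrow$ d).} If $\Gamma$ is a cograph, its complement is disconnected by (G1), and d) holds with two layers. Suppose that it is not a cograph. By (G2) all induced paths are geodesics, so $\Gamma$ has diameter $D\ge3$. Call an induced path with $D$ edges a \emph{spine}, and let $P=(v_0,\dots,v_D)$ be any spine. We say that $u\notin P$ \emph{copies} $v_i$ if $u$ and $v_i$ have the same neighbors in $P\setminus\{v_i\}$. Replacing $v_i$ by $u$ then gives a spine $P_u$.

\emph{Step 1: A vertex $u\notin P$ with a neighbor on $P$ copies exactly one $v_i$.} The neighbors of $u$ on the geodesic $P$ lie among three consecutive vertices. If they include $v_{i-1}$ and $v_{i+1}$, then $u$ copies $v_i$. Otherwise they form a set $\{v_i\}$ or $\{v_i,v_{i+1}\}$. The sets $\{v_0\}$ and $\{v_D\}$ would give an induced path with $D+1$ edges. The set $\{v_i\}$ with $2\le i\le D-2$ would give an induced $\mathsf E$, and $\{v_i,v_{i+1}\}$ with $1\le i\le D-2$ an induced bull. In the remaining cases $u$ copies $v_0$ or $v_D$. Since $D\ge3$, the set of neighbors determines the copied vertex.

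\emph{Step 2: Every vertex outside $P$ has a neighbor on $P$.} Otherwise some $w$ at distance $2$ from $P$ is adjacent to a copy $u$ of some $v_i$. The only neighbor of $w$ on $P_u$ is $u$. Step 1 for $P_u$ gives $i\in\{1,D-1\}$, say $i=1$. If $u\sim v_1$, then $\{w,u,v_1,v_2,v_3\}$ induces a bull. If not, then $\{w,u,v_0,v_1,v_2,v_3\}$ induces $\mathsf A$.

\emph{Step 3: The layers.} Let $E_i$ consist of $v_i$ and its copies. The sets $E_0,\dots,E_D$ partition $E$. Let $u\in E_i$ and $w\in E_j$ with $i<j$. We show that $u\sim w$ if and only if $j=i+1$. If $u$ or $w$ lies on $P$, this holds by definition, so assume that neither does.

Suppose $j\ge i+2$ and $u\sim w$. If $i\ge1$, the geodesics $P_u$ and $P_w$ give $d(v_0,u)=i$ and $d(v_0,w)=j$, which is impossible. So $i=0$, and by symmetry $j=D$. Then $u,v_1,\dots,v_{D-1},w$ is an induced cycle, which forces $D=3$. We have $u\not\sim v_0$, since otherwise $v_0,u,w,v_2$ would be an induced path but not a geodesic. Likewise $w\not\sim v_3$. Hence $P\cup\{u,w\}$ induces $\mathsf A$, a contradiction.

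Suppose $j=i+1$ and $u\not\sim w$. After reversing $P$ and exchanging the names $u,w$ if necessary, we have $i+2\le D$. Note that $d(u,v_{i+2})=2$. If $u\sim v_i$, then $u,v_i,w,v_{i+2}$ is an induced path. If $u\not\sim v_i$ and $i\ge1$, then $u,v_{i-1},v_i,w,v_{i+2}$ is an induced path. Neither is a geodesic. If $u\not\sim v_i$ and $i=0$, then $u$ has no neighbor on $P_w$, contrary to Step 2.

Finally, distances inside a layer are at most $2$. So no layer contains an induced path on four vertices.

\medskip\noindent
\emph{d) $\Rightarrow$ e).} By Remark \ref{rem:match} we may work with matchings. A pair has \emph{type} $(i,j)$ if its source lies in $E_i$ and its sink in $E_j$. Two types $(i,j)$ and $(i',j')$ \emph{cross} if $(i-i')(j-j')<0$. The crossing of $(i,i+1)$ with $(i+1,i)$ is called a \emph{swap}.

\emph{Step 1: For each $\varphi\in\Phi$, some optimal matching has no crossings other than swaps.} Among the optimal matchings take one which minimizes the sum of $(i-j)^2$ over the types of its pairs. Suppose that it has pairs of types $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$ which do not form a swap. Exchanging their sinks lowers this sum. We reach a contradiction by showing that the exchange does not raise the cost.

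If $i\ne j'$ and $i'\ne j$, the new lengths are $|i-j'|$ and $|i'-j|$, and the old ones are at least $|i-j|$ and $|i'-j'|$. The claim then follows from the convexity of $\varphi(|\cdot|)$. If exactly one of the equalities $i=j'$ and $i'=j$ holds, the old lengths are distinct integers $a,b\ge1$. One new length is $|a-b|$ and the other is at most $2$. Neither the maximum nor the sum of the two lengths increases, so the cost does not increase. If both equalities hold, both old lengths are at least $2$ and both new ones are at most $2$.

\emph{Step 2: Reduction to the numbers of swaps.} Let the matching from Step 1 have $p_{ij}$ pairs of type $(i,j)$. Put $e_i=\min\{p_{i,i+1},p_{i+1,i}\}$ for $1\le i<m$, and $e_0=e_m=0$. Define $p^*$ by subtracting each $e_i$ from $p_{i,i+1}$ and $p_{i+1,i}$ and adding it to $p_{ii}$ and $p_{i+1,i+1}$. The row and column sums do not change, and the support of $p^*$ contains no swap.

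It contains no other crossing either. Such a crossing would involve a type $(i,i)$ with $e_{i-1}+e_i>0$ and a type $(k,l)$ with $p_{kl}>0$ and $i$ strictly between $k$ and $l$. But then $(k,l)$ would cross one of the two types counted by $e_{i-1}$ or $e_i$, contrary to Step 1. Hence $p^*$ is the monotone coupling of the layer totals. It is unique, so it does not depend on $\varphi$.

Let $f_i$ be the function of Proposition \ref{prop:cograph} for the sources and sinks in $E_i$. Call a vector $e$ of non-negative integers with $e_0=e_m=0$ \emph{feasible} if $e_{i-1}+e_i\le p^*_{ii}$ for all $i$. We have shown that, for some feasible $e$, the optimal cost is at least
$$\sum_{i,j}p^*_{ij}\,\varphi(|i-j|)+\Psi(e),\qquad \Psi(e):=2\alpha\sum_ie_i+\sum_if_i(p^*_{ii}-e_{i-1}-e_i).$$
Conversely, for every feasible $e$ this expression is the cost of a matching which does not depend on $\varphi$. Indeed, choose $p^*_{ii}-e_{i-1}-e_i$ pairs inside $E_i$ by Proposition \ref{prop:cograph}, and match the rest with the prescribed types. It remains to find one $e$ which minimizes $\Psi$ for all $\varphi$.

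\emph{Step 3: A common minimizer.} For each layer $i$ take \emph{tokens} $(i,k)$, $1\le k\le p^*_{ii}$, with weights
$$f_i(k)-f_i(k-1)-\alpha\ \in\ \{-\alpha,\ 0,\ \alpha,\ \beta-\alpha\}.$$
By Proposition \ref{prop:cograph}, each token is assigned one of these four expressions independently of $\varphi$, and the weights are non-decreasing in $k$. Join two tokens by an edge if their layers are consecutive. The weight of a set $T$ of disjoint edges is the total weight of the tokens which it covers. If $T$ has $e_i$ edges between layers $i$ and $i+1$, then $e$ is feasible and the weight of $T$ is at most $\sum_if_i(p^*_{ii})-\Psi(e)$. For every feasible $e$, equality is attained by covering the last $e_{i-1}+e_i$ tokens of each layer. Thus a set $T$ of maximal weight yields a minimizer of $\Psi$.

Let $T$ have maximal weight for $(\alpha,\beta)=(1,3)$. Suppose that a set $T'$ is heavier for some $\varphi\in\Phi$. Then switching $T$ along some component of the symmetric difference of $T$ and $T'$ increases the weight for this $\varphi$. The component is an alternating path or cycle, so the switch covers or uncovers at most two tokens. The gain is therefore a sum of two terms from $\{0,\pm\alpha,\pm(\beta-\alpha)\}$. Since $0\le\alpha\le\beta-\alpha$, a positive gain is one of the expressions
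$$\alpha,\quad2\alpha,\quad\beta-2\alpha,\quad\beta-\alpha,\quad\beta,\quad2(\beta-\alpha).$$
All of them are positive at $(1,3)$, which contradicts the choice of $T$.
\end{proof}

\begin{remark}
Part e) does not follow from a Monge property. If the rows and columns of a cost matrix $b$ can be ordered so that it is Monge, then its first entry $(x,y)$ satisfies $b(x,y)+b(x',y')\le b(x,y')+b(x',y)$ for all $x',y'$. For $b=d^2$ on the $4$-cycle, which is a cograph, no entry does. If $x=y$, let $x',y'$ be the two neighbors of $x$. If $x\ne y$, take $x'=y$ and $y'=x$.
\end{remark}

\section{The loss on general graphs}\label{sec:loss}

We now measure how much is lost outside this class. For $R\in\N$, the \emph{detour number} $\kappa_R=\kappa_R(\Gamma)$ is the least positive integer with the following property: whenever the ends of a walk have distance at most $R+1$, they are joined by an $R$-chain which has at most $\kappa_R$ steps and uses only vertices of the walk. The detour number is large if some walk nearly closes up, but only after a long tour which jumps of length $R$ cannot shorten. It is a quantitative relative of the bottleneck property of \citet{Manning} and of the fat minors of \citet{GP}.

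Until Theorem \ref{theo:loss} we fix $R$ and write $\kappa=\kappa_R$. The first proposition says that a closed walk cannot wind around a circle of length $\kappa+3$ or more if nearby vertices have nearby images.

\begin{proposition}\label{prop:wind}
Let $w_0,\dots,w_l=w_0$ be a walk and let $Q\ge\kappa+3$ be an integer. Let $\theta_0,\dots,\theta_l$ be integers such that $|\theta_{i+1}-\theta_i|\le1$ for all $i$, and $\theta_i-\theta_j\in\{-1,0,1\}+Q\Z$ whenever $d(w_i,w_j)\le R+1$. Then $|\theta_l-\theta_0|\le1$.
\end{proposition}

\begin{proof}
Call $(i,j)$ \emph{bad} if $i<j$, $d(w_i,w_j)\le R+1$ and $|\theta_i-\theta_j|\ge2$. For a bad pair we even have $|\theta_i-\theta_j|\ge Q-1\ge\kappa+2\ge3$. Suppose that $(0,l)$ is bad, and take a bad pair with $j-i$ minimal. Then $d(w_i,w_j)=R+1$, for otherwise $(i+1,j)$ would be bad. So any two indices in $[i,j]$ whose vertices have distance at most $R$ carry values which differ by at most $1$. The definition of $\kappa$, applied to $w_i,\dots,w_j$, now gives $|\theta_i-\theta_j|\le\kappa$. This is a contradiction.
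\end{proof}

For a matching $\mu$, let $L_r(\mu)$ be the total length of those of its pairs which are longer than $r$. The next proposition is the main step. It removes the long pairs of one matching with the help of a second one, at a cost which involves only the long pairs of the two.

\begin{proposition}\label{prop:reroute}
Let $r\ge R+1$ be an integer, let $\mu,\tau$ be matchings of the same sources and sinks, and put $\Lambda=L_r(\mu)+L_r(\tau)$. There is a matching $\mu'$ such that
\begin{itemize}
\item[a)] every pair of $\mu'$ which is longer than $9r$ is a pair of $\tau$,
\item[b)] the pairs of $\mu'$ which are not pairs of $\mu$ have total length at most $2600\,\kappa\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
Number the sinks so that $\mu$ is the identity. Call an index $j$ \emph{heavy} if $d(x_j,y_j)>r$. There are at most $L_r(\mu)/r$ heavy indices. Given a permutation $\pi$, call $i$ \emph{regular} if $d(x_i,y_{\pi(i)})\le r$. A cycle of $\pi$ which contains heavy indices is cut into \emph{blocks} $j,\pi(j),\dots,j^*$, where $j$ and $\pi(j^*)$ are heavy and no index of the block other than $j$ is heavy.

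\emph{Step 1: Separating the blocks.} Start with $\pi=\tau$. As long as there are regular indices $i,k$ in different blocks of one cycle with $d(x_i,x_k)\le8r$, exchange $\pi(i)$ and $\pi(k)$. The two new pairs have length at most $9r$. The cycle splits into two, one containing the heavy index of the block of $i$ and the other that of the block of $k$. So the number of cycles with a heavy index grows, and there are at most $L_r(\mu)/r$ exchanges. For the final $\pi$, all pairs longer than $9r$ belong to $\tau$, we have $L_r(\pi)\le L_r(\tau)+18L_r(\mu)$, and
\begin{equation}\label{eq:sep}
\text{regular indices $i,k$ of one cycle with $d(x_i,x_k)\le8r$ lie in the same block.}
\end{equation}

\emph{Step 2: Definition of $\mu'$.} Consider a block $B$ with first index $j$ and last index $j^*$. For $i,k\in B$ with $k\ne j$, draw an arrow $i\to k$ if $k=\pi(i)$ or $d(x_i,x_k)\le8r$. In the second case $d(x_i,y_k)\le9r$, because $k$ is not heavy. The \emph{level} $h(i)$ is the least number of arrows leading from $j$ to $i$. For $i,k\in B$ we have
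\begin{equation}\label{eq:level}
|h(i)-h(k)|\le1\ \text{ if }d(x_i,x_k)\le8r,\qquad h(\pi(i))\le h(i)+1\ \text{ if }i\ne j^*.
\end{equation}
In each block choose a shortest directed path from $j$ to $j^*$. Let $\mu'$ send every index on this path to the next one, and $j^*$ to $\pi(j^*)$. Let $\mu'$ fix all remaining indices, none of which is heavy. Then $\mu'$ is a permutation and a) holds. It differs from $\mu$ in at most $\sum_B(h(j^*)+1)$ pairs.

\emph{Step 3: Marked levels.} Fix a cycle of $\pi$ with a heavy index. For each of its indices $i$ choose a geodesic $P_i$ from $x_i$ to $x_{\pi(i)}$. If the two vertices coincide, regard $P_i$ as a walk with two equal terms. Call $P_i$ \emph{long} if $i$ is not regular or $\pi(i)$ is heavy. All other $P_i$ have length at most $2r$.

For a long $P_i$, let $\lambda_i>r$ be the sum of those of the two numbers $d(x_i,y_{\pi(i)})$ and $d(y_{\pi(i)},x_{\pi(i)})$ which exceed $r$. Then $P_i$ has length at most $2\lambda_i$, so it is covered by $\lceil\lambda_i/r\rceil\le2\lambda_i/r$ balls of radius $r$. Let $\lambda$ be the sum of the $\lambda_i$ over the cycle, and let $Z$ be the set of vertices on its long geodesics. Thus $Z$ is covered by at most $2\lambda/r$ balls of radius $r$.

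\emph{Mark} level $u$ of a block if the block contains an index $i$ with $h(i)=u$ and $d(x_i,Z)\le3r$. Such an $x_i$ is within $4r$ of the center of one of the balls. By \eqref{eq:sep} and \eqref{eq:level}, the regular indices within $4r$ of a given center lie in one block and on at most two levels. At most $\lambda/r$ indices of the cycle are not regular. So the blocks of the cycle have at most $5\lambda/r$ marked levels altogether. In each block the levels $0$ and $h(j^*)$ are marked, since $x_j,x_{j^*}\in Z$.

\emph{Step 4: If $u<u+Q\le h(j^*)$ are consecutive marked levels of a block $B$, then $Q\le\kappa+2$.} Assume that $Q\ge\kappa+3$. For $i\in B$ let $g(i)=\min\{(h(i)-u)_+,Q\}$. Go once around the closed walk formed by the $P_i$, starting at $x_j$ with the value $0$. If $i\in B$ and $P_i$ is not long, change the value between the two ends of $P_i$ by $g(\pi(i))-g(i)$. Along every other $P_i$ leave it unchanged. Give each inner vertex of $P_i$ the value of a nearest end. By \eqref{eq:level}, consecutive values differ by at most $1$.

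If $i\in B\setminus\{j^*\}$ and $P_i$ is long, then $i$ and $\pi(i)$ have marked levels. Hence $g(i),g(\pi(i))\in\{0,Q\}$, and $g(\pi(i))\le g(i)$ by \eqref{eq:level}. It follows that the value at any $i\in B$ equals $g(i)$ plus a non-negative multiple of $Q$. In particular the value at $j^*$ is a positive multiple of $Q$, and it is kept until the walk closes. This contradicts Proposition \ref{prop:wind}, once we have checked its remaining hypothesis.

So take two positions of the walk whose vertices $v,v'$ satisfy $d(v,v')\le R+1\le r$. We may assume that the value at $v$ is not a multiple of $Q$. Then it is the value at an index $i\in B$ with $0<g(i)<Q$ and $d(v,x_i)\le r$. The level of $i$ is not marked, so $d(x_i,Z)>3r$. Thus $v'\notin Z$, and $v'$ has its value from an index $k$ with $d(v',x_k)\le r$. Now $d(x_i,x_k)\le3r$. So neither $x_i$ nor $x_k$ lies in $Z$, and both indices are regular. By \eqref{eq:sep} and \eqref{eq:level}, $k\in B$ and $|g(i)-g(k)|\le1$. Hence the two values differ by an element of $\{-1,0,1\}+Q\Z$, as required.

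\emph{Step 5: The total length.} By Step 4, $h(j^*)+1$ is at most $\kappa+2$ times the number of marked levels of the block. The numbers $\lambda$ of all cycles add up to at most $L_r(\pi)+L_r(\mu)\le19\Lambda$. So $\mu'$ has at most $95(\kappa+2)\Lambda/r$ new pairs. By a), their total length is at most $855(\kappa+2)\Lambda+L_r(\tau)\le2600\,\kappa\Lambda$.
\end{proof}

This leads to the second main result.

\begin{theorem}\label{theo:loss}
Let $\Gamma$ be a connected graph with $K\ge2$ vertices, let $N\ge3$ and $s\in\N$.
\begin{itemize}
\item[a)] $\rho_s(\Gamma)\ge\max\{1,(\kappa_s(\Gamma)-1)/2\}\ge\kappa_s(\Gamma)/3$.
\item[b)] $\rho_{162s}(\Gamma)\le32000\,\kappa_s(\Gamma)$.
\item[c)] $\rho_1(\Gamma)\le K$.
\end{itemize}
\end{theorem}

\begin{proof}
Part a): Let $\lambda$ be achievable at speed $s$. Take a walk whose ends are distinct and have distance at most $s+1$. It contains a path with the same ends. By Proposition \ref{prop:relay} with $t=1$, the ends are joined by an $s$-chain of vertices of the walk whose length is at most $\lambda(s+1)$. Choose such a chain with the least number $k$ of steps. Any two consecutive steps have total length at least $s+1$, since otherwise they could be merged. Hence $\lfloor k/2\rfloor\le\lambda$, and so $\kappa_s\le2\lambda+1$. We already know that $\rho_s\ge1$.

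For parts b) and c) we verify \eqref{eq:static} in the setting of Remark \ref{rem:match}. Put $U_t=MV_t$, which is non-increasing in $t$.

Part b): Let $R=s$, $\kappa=\kappa_s$, $t_j=9^js$ and $r_j=2t_j$. Let $\tau_j$ be a matching which attains $U_{t_j}$. Since $\ell\le2(\ell-t_j)$ for $\ell>r_j$, we have $L_{r_j}(\tau_j)\le2U_{t_j}$. We reroute only at those scales at which the optimal value has halved, a device familiar from the theory of interpolation spaces.

Start with a matching $\mu$ which attains $U_0$, and with $v=U_0$. Run through the stages $j=0,1,\dots,J$, where $t_J\ge N$. If $U_{t_j}\le v/2$, apply Proposition \ref{prop:reroute} with $\tau=\tau_j$ and $r=r_j$, and replace $(\mu,v)$ by $(\mu',U_{t_j})$. Otherwise do nothing. Initially $L_{r_0}(\mu)\le2v$. As $r_{j+1}=9r_j$, induction shows that after stage $j$
\begin{equation}\label{eq:inv}
L_{r_{j+1}}(\mu)\le2v\qquad\text{and}\qquad v\le2U_{t_j}.
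\end{equation}
A rerouting which starts with the value $v$ has $\Lambda\le3v$. It creates pairs of total length at most $7800\,\kappa v$, and it at least halves $v$. So all pairs created after any given moment have total length at most $15600\,\kappa v$, where $v$ is the value at that moment.

Let $\mu^*$ be the final matching. Its total length is at most $(1+15600\,\kappa)U_0$, which settles $t=0$. For $1\le t\le N$ let $j$ be minimal with $t_j\ge t$. Then $t_j\le9st$ and $r_{j+1}\le162st$. With $v$ taken after stage $j$, \eqref{eq:inv} yields
$$\sum_i\big(d(x_i,y_{\mu^*(i)})-162st\big)_+\le L_{r_{j+1}}(\mu^*)\le(2+15600\,\kappa)v\le32000\,\kappa\,U_t.$$

Part c): Let $M-m_u$ be the largest number of disjoint pairs of length at most $u$. Every matching has at least $m_u$ pairs longer than $u$, so $U_t\ge\sum_{u\ge t}m_u$. Start with $M-m_0$ disjoint pairs of length $0$. At stage $u=1,2,\dots$ enlarge the set $m_{u-1}-m_u$ times, each time along an augmenting path which uses pairs of length at most $u$ and has as few of them as possible. No two sources on such a path sit at the same vertex, for otherwise it could be shortened. So each augmentation creates at most $K$ pairs. The final matching $\mu^*$ satisfies
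$$\sum_i\big(d(x_i,y_{\mu^*(i)})-t\big)_+\le K\sum_{u>t}(m_{u-1}-m_u)(u-t)=K\sum_{u\ge t}m_u\le KU_t$$
for every $t\ge0$.
\end{proof}

\section{Special Cases and Applications}\label{sec:special}

We evaluate the two theorems for some standard state spaces.

\subsection{Trees}
In a path of cographs, an edge inside a layer creates a triangle. An inner layer with at least two vertices creates a $4$-cycle, and so do two consecutive such layers. Hence the trees with $\rho_1=1$ are exactly the paths with any number of leaves attached at their two ends. This includes the case treated by \citet{BGJ}.

On other trees the loss can be large. Take a path with vertices $0,\dots,2h$ and attach to each vertex $i$ a path with $h$ edges and tip $z_i$. This tree has $(2h+1)(h+1)$ vertices, and $d(z_i,z_j)=2h+|i-j|$ for $i\ne j$. If $N\ge2h+1$, then \eqref{eq:relay} with $t=2h+1$ gives $\rho_1\ge h+\frac12$. On the other hand $\kappa_R\le2$ for every tree, because a walk contains the geodesic between its ends. So Theorem \ref{theo:loss}\,b) would be false without an increase in speed.

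\subsection{Cycles and the worst case}
In an $R$-chain with the fewest steps among those inside a given walk, the vertices with even index have pairwise distances greater than $R$. The balls of radius $\lfloor R/2\rfloor$ around them are disjoint. If every ball of this radius has at least $b$ vertices, we get
\begin{equation}\label{eq:pack}
\kappa_R\le2K/b.
\end{equation}
In a connected graph we may take $b=\min\{K,R/2\}$. Now use Theorem \ref{theo:loss}\,b) with $\lfloor s/162\rfloor$ in place of $s$ if $s\ge162$, and part c) otherwise. This gives $\rho_s=O(1+K/s)$ with an absolute constant.

On a cycle with $K\ge2R+2$ vertices, consider an arc with $K-R-1$ edges. Its ends have distance $R+1$, and no step of an $R$-chain inside the arc can cross the gap. Thus $\kappa_R\ge K/R-2$, and for smaller $K$ this is trivial. By Theorem \ref{theo:loss}\,a), the loss on the cycle has order $1+K/s$ for all $s\ge1$. So this is the order of the largest loss on $K$ vertices. For $s=1$ and $K\ge4$, \eqref{eq:relay} and Theorem \ref{theo:loss}\,c) place the largest loss between $(K-2)/2$ and $K$.

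\subsection{Grids}
The most natural extension of the walk on $\{1,\dots,K\}$ is the nearest-neighbor walk in higher dimension.

\begin{theorem}\label{theo:grid}
Let $\Gamma$ be the grid $\{0,\dots,L-1\}^k$ with $k,L\ge2$. There are constants $a_k,b_k>0$, depending only on $k$, such that for all $s\in\N$ and $N\ge3$
$$a_k\big(1+(L/s)^k\big)\le\rho_s(\Gamma)\le b_k\big(1+(L/s)^k\big).$$
\end{theorem}

\begin{proof}
A ball of radius $\lfloor R/2\rfloor$ contains all vertices which differ from its center by at most $\lfloor R/(2k)\rfloor$ in each coordinate. So \eqref{eq:pack} holds with $b=\min\{L,R/(2k)\}^k$. The upper bound follows as before from Theorem \ref{theo:loss}\,b) for $s\ge162$ and from part c) for $s<162$.

For the lower bound, by Theorem \ref{theo:loss}\,a) it suffices to show $\kappa_s\ge(L/(4s))^k-2$. We may assume $L\ge2(s+1)$. Then $m=2\lfloor L/(2s+2)\rfloor$ is even and at least $\max\{2,L/(4s)\}$. The grid $\{0,\dots,m-1\}^k$ has a Hamiltonian cycle, because $m$ is even and $k\ge2$. Remove one edge of this cycle and scale by $s+1$. We obtain a path in $\Gamma$ which consists of $m^k-1$ straight segments and whose ends have distance $s+1$. Non-consecutive segments are disjoint, so in some coordinate they are at least $s+1$ apart. An $s$-chain inside this path from one end to the other therefore has at least $m^k-2$ steps.
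\end{proof}

For the square grid and $s=1$, the proof and Theorem \ref{theo:loss}\,c) give $K/32-3/2\le\rho_1\le K$. Up to a constant factor, the plane is thus as bad as any graph of its size. To keep the loss bounded there, the speed must be of the order of the side length.

\section{Conclusion}
For horizons $N\ge3$, the transport problem of \citet{BGJ} has price-independent optimal policies for all initial and target distributions exactly on paths of cographs. On all other finite connected graphs the worst-case loss is at least $4/3$. On every such graph the detour number describes the loss up to constant factors in loss and speed. We have not tried to optimize these constants, and we have not decided whether the value $4/3$ is attained. Graphs with unequal edge lengths, and policies which learn the prices as time passes, are not covered by our results.

\end{document}
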